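\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Price of Confidence in Reconstructing\\
a Directed Tree from Path Queries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noiseless path queries are needed to reconstruct a directed rooted tree of $n$ nodes and node degree at most $d$, with probability of error at most $\delta$.
For all $3\le d\le n$ and $0<\delta\le 1/2$, and with $L=\ln(1/\delta)$, the answer is
\[
\Theta\left(dn\log_d n+n\sqrt{d\cdot\min\left\{\frac{L}{\ln(2+L/d)},\,n\right\}}\right).
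\]
Our main result is the lower bound, which holds even for an algorithm that knows the shape of the tree.
We match it with a single algorithm that is always correct and is not given $\delta$.
In particular, for fixed $d\ge3$, a budget of $\O(n\log n)$ queries suffices if and only if $\ln(1/\delta)=\O(\log^2n\log\log n)$.
\end{abstract}

\section{Introduction}

A path query models an experiment in which one variable is perturbed and a second one is watched for a response.
If the dependencies between the variables form a directed rooted tree, the outcome tells whether the first variable is an ancestor of the second.
Experiments are expensive, and their number often has to be fixed in advance.
The most economical reconstruction algorithms are randomized, so they can run out of budget.
We ask how large the budget must be for the probability of failure to be at most $\delta$.

Wang and Honorio~\cite{WH} introduced this reconstruction problem for trees of $n$ nodes and node degree at most $d$, following work of Jagadish and Sen~\cite{JS} on separator queries.
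Its expected cost is now well understood.
For fixed $d$, an algorithm that asks $\O(n\log n)$ queries, except with polynomially small probability, was given in~\cite{AGMO}.
The same paper proves a lower bound of $\Omega(dn+n\log n)$.
Bastide and Groenland~\cite{BG} raised the lower bound to $\Omega(dn\log_d n)$ when $n$ is large compared with $d$, and Roychoudhury and Yadav~\cite{RY} achieved $\O(dn\log_d n)$ expected queries.
A deterministic algorithm with $\O(n^{3/2}\sqrt{\log n})$ queries for fixed $d$ appears in~\cite{AG}.
Graphs other than trees are studied in~\cite{AG,JR}.

The results closest to our question are those of~\cite{WH}, which are stated with an explicit $\delta$.
Their upper bound is $\O(\frac1\delta\,dn\log^2n)$ and their lower bound is $\Omega((1-\delta)\,n\log n)$.
Restarts improve the upper bound.
Applied to~\cite{RY} they give $\O(dn\log_d n\cdot\log\frac1\delta)$, and applied to~\cite{AGMO} they give $\O(n\log n+n\log\frac1\delta)$ for fixed $d$.
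On the other side, none of the lower bounds above exceeds the order $dn\log_d n$, however small $\delta$ is.
They leave open whether confidence costs anything at all.
There are other problems for which the error can be made exponentially small at almost no cost~\cite{GM}.

We show that confidence has a price, and we determine it up to absolute constants.
Let $3\le d\le n$, and let $h$ lie between a large constant times $\log_d n$ and a small constant times $\sqrt{n/d}$.
We construct a tree shape such that every algorithm with $10^{-5}dhn$ queries fails on a random labeling of it with probability at least $h^{-36dh^2}$ (Theorem~\ref{thm:lower}).
We also give an algorithm that exceeds $\O(dhn)$ queries with probability at most $h^{-dh^2}$, for all these $h$ at once (Theorem~\ref{thm:upper}).
The resulting trade-off is the formula in the abstract (Theorem~\ref{thm:tradeoff}).
Thus, for fixed $d$, the factor $1/\delta$ of~\cite{WH} can be replaced by an additive term of order
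\[
n\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}\,,
\]
and this term is necessary whenever it lies between $n\log n$ and $n^{3/2}$.
At the far end, the trade-off levels off at the cost of deterministic reconstruction.
We finish by noting that the additive queries of~\cite{WH} carry no such price.

\section{Preliminaries}\label{sec:prelims}

In this section, we fix the model and introduce the two tools used by the algorithm.
Throughout, $3\le d\le n$, all hidden constants are absolute, and only queries are counted.

Let $\T_{n,d}$ be the set of rooted trees on a known set $V$ of $n$ nodes, with edges directed away from the root and at most $d$ edges at each node.
For distinct nodes $x$ and $y$, the \emph{path query} $Q(x,y)$ returns $1$ if $x$ is an ancestor of $y$, and $0$ otherwise.
A node is not its own ancestor or descendant.
Two nodes are \emph{comparable} if one is an ancestor of the other.
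The \emph{subtree} of $x$ consists of $x$ and its descendants.

\begin{definition}
For $\delta\in[0,1/2]$, let $R(n,d,\delta)$ be the least $q$ for which some randomized algorithm always asks at most $q$ path queries and, for every $T\in\T_{n,d}$, outputs $T$ with probability at least $1-\delta$.
\end{definition}

A \emph{piece} is a set of nodes that induces a connected subgraph of $T$.
A piece is itself a rooted tree of degree at most $d$, and its path queries agree with those of $T$.
Our algorithm maintains a partition of $V$ into pieces, together with all edges between different pieces.
It is done when every piece is a single node.

\begin{lemma}\label{lem:basic}
Given a nonempty set $S$ of nodes, $|S|-1$ queries find a member with no descendant in $S$.
The same holds for a member with no ancestor in $S$.
Given a node $v$ of a piece $P$, at most $3d|P|$ queries \emph{split $P$ at $v$}, that is, find the components of $P-v$ and the edges joining them to $v$.
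\end{lemma}

All proofs are in Appendix~\ref{sec:proofs}.

The second tool gives every node a random sample of targets that is cheap to maintain as a piece shrinks.
Unions of random cycles have been maintained under deletions in this way by Law and Siu~\cite{LS}, in order to build expander networks.

\begin{definition}\label{def:chain}
Let $P$ be a set of $m\ge2$ nodes with $D$ cyclic orders.
For $x\in S\subseteq P$ with $|S|\ge2$, the \emph{$S$-successors} of $x$ are the $D$ nodes, counted with multiplicity, that follow $x$ in the orders restricted to $S$.
A \emph{chain of length $t$} is a sequence $P=S_1\supsetneq\dots\supsetneq S_{t+1}$ with $|S_{t+1}|>m/2$.
The chain is \emph{exceptional} if, for every $j\le t$, some node of $S_j$ has at least $D/2$ of its $S_j$-successors outside $S_{j+1}$.
\end{definition}

Most steps of a long chain discard few nodes, so such a chain is rarely exceptional.

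\begin{lemma}\label{lem:chain}
Let $t\ge r\ge64$ be integers, and let the $D$ cyclic orders be independent and uniformly random.
A fixed chain of length $t$ is exceptional with probability at most $m^{t/2}r^{-Dt/8}$.
\end{lemma}

\section{Algorithm}\label{sec:algorithm}

In this section, we describe the algorithm and bound the tail of its number of queries.
Pseudocode is given in Appendix~\ref{sec:algorithms}.

The divide and conquer algorithms of~\cite{WH,RY} spend a pass over a piece on one or two random nodes.
A pass is wasted with at least constant probability on some trees, which leads to a tail that is only exponential.
This matters for large pieces.
For those, we spread the random choices over all the nodes.

Algorithm~\ref{alg:halve} breaks a piece of $m$ nodes into pieces of at most $m/2$ nodes.
Let $S$ be the current piece with more than $m/2$ nodes.
Each node of $S$ is tested against its $S$-successors, and is \emph{flagged} if it is an ancestor of at least half of them.
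We split $S$ at a flagged node that has no flagged descendant, and repeat.
Deleting a node from a cyclic order creates only one new consecutive pair, so all the tests together cost at most $2Dm$ queries.
Moreover, the successive sets $S$ always form an exceptional chain, which limits the number of iterations.

\begin{lemma}\label{lem:halve}
Run Algorithm~\ref{alg:halve} on a piece $P$ of $m\ge2$ nodes with $D$ cyclic orders, and let $Z+1$ be its number of iterations.
It asks at most $2Dm+4dm(Z+1)$ queries.
\begin{enumerate}
\item[(a)] If the orders are independent and uniformly random, and $r\ge64$ is an integer with $D\ln r\ge24\ln m$, then $\P[Z\ge t]\le r^{-Dt/16}$ for all integers $t\ge r$.
\item[(b)] If $m\ge4096d$, then $D$ and the orders can be chosen, without any queries, so that the algorithm asks $\O(m\sqrt{dm})$ queries on every tree.
\end{enumerate}
\end{lemma}

Once all pieces are small, bad luck in one piece is averaged out by the others.
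Algorithm~\ref{alg:finish} then looks for a balanced edge near the lowest common ancestor of two random nodes.
It is a variant of the separator search of~\cite{WH}, and its expected cost has the order obtained in~\cite{RY}.
We need the following tail bound.

\begin{lemma}\label{lem:finish}
Suppose that every piece has at most $M$ nodes, and let $x\ge0$.
With probability at least $1-e^{-x}$, Algorithm~\ref{alg:finish} completes the reconstruction with $\O(dn\log_d n+Mx)$ queries.
\end{lemma}

Algorithm~\ref{alg:attempt} takes a parameter $h$.
It halves all pieces larger than $n/h^2$ and then calls Algorithm~\ref{alg:finish}.
Our main Algorithm~\ref{alg:main} makes such attempts with doubling values of $h$, and in the end falls back on Lemma~\ref{lem:halve}(b).

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ with the following property.
On every $T\in\T_{n,d}$, Algorithm~\ref{alg:main} outputs $T$, and its number of queries $C$ satisfies
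\[
\P[C>Kdhn]\le h^{-dh^2}\qquad\text{for every real }h\ge\log_d n .
\]
Furthermore, $C\le Kn\sqrt{dn}$ always.
\end{theorem}

\section{Lower Bounds and Extensions}\label{sec:lower}

In this section, we show that the tail in Theorem~\ref{thm:upper} is optimal, derive the full trade-off, and compare path queries with additive queries.

\subsection{Lower Bounds}

The hard tree is a short path that carries many balanced trees.

\begin{definition}\label{def:shape}
Let $b=d-2$.
The shape $\Gamma_{n,d,h}$ has a \emph{spine} $s_1\to s_2\to\dots\to s_{4h}$, with root $s_1$.
Each $s_i$ has $b$ further children, whose subtrees are the \emph{bushes} of \emph{block} $i$.
Each bush is a $(d-1)$-ary tree filled level by level from left to right.
The sizes of the $4bh$ bushes differ by at most one and add up to $n-4h$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $h$ be an integer with $400\log_d n\le h\le\sqrt{n/(1000d)}$, and let $T$ be a uniformly random labeling of $\Gamma_{n,d,h}$.
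Any randomized algorithm that asks at most $10^{-5}dhn$ path queries fails to output $T$ with probability at least $h^{-36dh^2}$.
\end{theorem}

We have not optimized the constants.
The exponent has a simple explanation.
The algorithm can compare a typical node with about $dh$ others, and it hopes that one of these tests reveals a deep spine node.
This hope fails if every node compared with $s_{i+1}$ happens to lie in block $i$.
That takes about $h\cdot dh$ coincidences, each of probability about $1/h$.

To turn this into a proof, we expose the labeling from the top down while simulating the algorithm.
Every query between two unexposed nodes is answered $0$, and we bound from below the probability that all these answers come true.
There are two obstacles.
The algorithm can concentrate its queries on a few nodes, and it can look for the roots of bushes instead of spine nodes.
We handle the first by having the most heavily queried nodes turn out to be leaves of the current block, which keeps the second moment of the query counts small.
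This greedy rule resembles the one in the game analyzed by Dietz and Sleator~\cite{DS}.
We handle the second with the local lemma for random injections~\cite{ES,LuS}, in the way it is used for graph embeddings~\cite{BKP}.

For moderate $\delta$, the dominant term is the one found by Bastide and Groenland~\cite{BG}.
We need it for all $d$ and for algorithms that may err, so we include a short counting proof.

\begin{theorem}\label{thm:baseline}
For all $3\le d\le n$, we have $R(n,d,1/2)=\Omega(dn\log_d n)$, even if the shape of the tree is known.
\end{theorem}

\subsection{The Trade-off Between Queries and Confidence}

The three theorems above determine $R$ for all values of its arguments.

\begin{theorem}\label{thm:tradeoff}
Let $3\le d\le n$, $0\le\delta\le1/2$ and $L=\ln(1/\delta)$. Then
\[
R(n,d,\delta)=\Theta\left(dn\log_d n+n\sqrt{d\cdot\min\left\{\frac{L}{\ln(2+L/d)},\,n\right\}}\right),
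\]
where the minimum is read as $n$ when $\delta=0$.
\end{theorem}

For fixed $d$ there are three regimes.
Up to $L\approx\log^2n\log\log n$, the cost stays at $\Theta(n\log n)$.
From there to $L\approx n\log n$, it is $\Theta(n\sqrt{L/\log L})$.
Beyond that point it is $\Theta(n^{3/2})$, and randomness saves at most a constant factor.

\subsection{Additive Queries on Weighted Trees}

Suppose that the edges have positive weights.
An \emph{additive query}~\cite{WH} returns the total weight of the directed path from $x$ to $y$, or zero if there is none.
The algorithm of~\cite{WH} finds the edges by using only whether each answer is positive, so it is subject to Theorem~\ref{thm:lower}.
The numerical answers remove this obstacle, because they reveal an order in which every node follows its parent.
The distance query algorithm of~\cite{BG} then applies with almost no change.
We record the consequence for comparison.

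\begin{theorem}\label{thm:additive}
For all $3\le d\le n$ and $0\le\delta\le1/2$, reconstructing a tree in $\T_{n,d}$ with positive edge weights, with probability of error at most $\delta$, takes $\Theta(dn\log_d n)$ additive queries.
\end{theorem}

\section{Concluding Remarks}

Two questions remain.
The cyclic orders in Lemma~\ref{lem:halve}(b) are found by exhaustive search, and an efficient construction would be useful.
Our algorithm also draws many random bits, and it would be interesting to know the optimal number of queries when both $\delta$ and the number of random bits are prescribed.

\clearpage
\appendix

\section{Detailed Algorithms}\label{sec:algorithms}

The subroutines below refine the current partition into pieces and record every edge that they cut.
The first one halves a piece.

\begin{algorithm}[H]
\caption{Halve a piece}\label{alg:halve}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a piece $P$ of $m\ge2$ nodes, and $D$ cyclic orders of $P$
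\WHILE{some current piece $S\subseteq P$ has more than $m/2$ nodes}
\STATE Obtain $Q(x,y)$ for each $x\in S$ and each $S$-successor $y$ of $x$, reusing earlier answers
\STATE Flag each $x\in S$ for which at least $D/2$ of these answers are $1$, and no other node
\STATE Find a flagged node $v$ with no flagged descendant, and split $S$ at $v$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

In the second subroutine, ancestors and subtrees are taken within the piece $P$.

\begin{algorithm}[H]
\caption{Finish small pieces}\label{alg:finish}
\begin{algorithmic}[1]
\WHILE{some piece $P$ has $m\ge7$ nodes}
\STATE Draw $y,z\in P$ independently and uniformly
\STATE Find the set $A_y$ consisting of $y$ and its ancestors, and likewise $A_z$
\STATE Take as candidates the lowest node of $A_y\cap A_z$ and the highest node of $A_y\setminus A_z$, if any
\IF{the subtree of some candidate $u$ has between $m/(8d)$ and $3m/4$ nodes}
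\STATE Find the parent of $u$, and cut $P$ at the edge entering $u$
\ENDIF
\ENDWHILE
\STATE Query all ordered pairs inside each remaining piece
\end{algorithmic}
\end{algorithm}

An attempt combines the two.

\begin{algorithm}[H]
\caption{Attempt with parameter $h$}\label{alg:attempt}
\begin{algorithmic}[1]
\STATE Start with the single piece $V$
\WHILE{some piece $P$ has more than $n/h^2$ nodes}
\STATE $D_P\leftarrow\lceil 32dh\,(|P|/n+1/\ln h)\rceil$
\STATE Run Algorithm~\ref{alg:halve} on $P$ with $D_P$ new independent uniformly random cyclic orders
\ENDWHILE
\STATE Run Algorithm~\ref{alg:finish}
\end{algorithmic}
\end{algorithm}

The main algorithm uses an absolute constant $K_0$, which is fixed in the proof of Theorem~\ref{thm:upper}.

\begin{algorithm}[H]
\caption{Reconstruct with optimal tail}\label{alg:main}
\begin{algorithmic}[1]
\STATE $h\leftarrow\max\{4096,\log_d n\}$
\WHILE{$h\le\sqrt{n/d}$}
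\STATE Run Algorithm~\ref{alg:attempt} for at most $K_0dhn$ queries; if it finishes, \textbf{return} its tree
\STATE $h\leftarrow2h$
\ENDWHILE
\STATE Start again with the single piece $V$
\STATE While some piece has at least $4096d$ nodes, halve it using the orders of Lemma~\ref{lem:halve}(b)
\STATE Query all ordered pairs inside each remaining piece, and \textbf{return} the tree
\end{algorithmic}
\end{algorithm}

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
These operations are standard; see~\cite{AG,RY}.
Scan $S$ while keeping a candidate, and replace the candidate whenever the next node is its descendant.
Candidates only move down the tree, so no discarded node is a descendant of the final one.
The search for a member with no ancestor is symmetric.

To split $P$ at $v$, find the descendants of $v$, its ancestors, and the lowest of its ancestors.
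This takes at most $3|P|$ queries and gives the parent of $v$ and its component, if they exist.
Next, among the descendants of $v$ not yet assigned to a component, find one with no ancestor in that set.
It is a child of $v$, and its subtree is a component.
Each of the at most $d$ children costs at most $2|P|$ queries, and $2d+3\le3d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
Let $B_j=S_j\setminus S_{j+1}$, and call $j$ \emph{short} if $|B_j|\le m/r$.
Since $\sum_j|B_j|<m/2$, at least $t-r/2\ge t/2$ indices are short.
Let $E_j$ be the event that some node of $S_j$ has at least $D/2$ of its $S_j$-successors in $B_j$.

We run time backwards, as in~\cite{Seidel}.
Fix a short $j$ and condition on the restrictions of all the orders to $S_{j+1}$.
This determines $E_{j+1},\dots,E_t$.
Each order is extended to $S_j$ by inserting the nodes of $B_j$ one at a time into uniformly random gaps.
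Fix $x\in S_j$, and insert $x$ first if $x\in B_j$.
The successor of $x$ ends up in $B_j$ only if some node is inserted into the gap directly after $x$.
This has probability at most $|B_j|/|S_{j+1}|\le2/r$, independently for the $D$ orders.
Hence the conditional probability of $E_j$ is at most
\[
m\,2^D(2/r)^{D/2}=m(8/r)^{D/2}\le mr^{-D/4},
\]
where we used $r\ge64$.
If $mr^{-D/4}>1$, the lemma is trivial.
Otherwise it follows by multiplying over the short indices.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:halve}}

\begin{proof}
Each order starts with $m$ consecutive pairs and gains at most one per deleted node, so the successor tests cost at most $2Dm$ queries.
The root of $S$ is always flagged, so $v$ exists.
By Lemma~\ref{lem:basic}, the rest of an iteration costs at most $m+3dm\le4dm$ queries.

Let $S_j$ and $v_j$ be the piece and the node used in iteration $j$.
We claim that $S_1,\dots,S_{t+1}$ is an exceptional chain whenever $Z\ge t$.
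Fix $j\le t$.
If $S_{j+1}$ is the component above $v_j$, then it contains no descendant of $v_j$.
As $v_j$ is flagged, at least $D/2$ of its $S_j$-successors lie outside $S_{j+1}$.
Otherwise $S_{j+1}$ is the subtree, within $S_j$, of a child $u$ of $v_j$.
As $u$ is not flagged, more than $D/2$ of its $S_j$-successors lie outside $S_{j+1}$.
This proves the claim.

(a) For a fixed tree, the chain is determined by $v_1,\dots,v_t$, so at most $m^t$ chains can occur.
By Lemma~\ref{lem:chain} and the union bound,
\[
\P[Z\ge t]\le m^{3t/2}r^{-Dt/8}\le r^{-Dt/16}.
\]

(b) Let $r=\lceil\sqrt{m/d}\,\rceil$ and $D=\lceil21m/r\rceil$.
Then $64\le r\le m$, and therefore $m^r\le r^m$.
There are at most $(r+1)^m\le r^{2m}$ chains of length $r$ in all.
For random orders, the probability that any of them is exceptional is at most $r^{2m+m/2-21m/8}<1$.
Fix orders with no exceptional chain of length $r$.
This property does not involve the tree, so finding them needs no queries.
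With these orders $Z<r$ on every tree, and the cost is at most $2Dm+4dmr=\O(m\sqrt{dm})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:finish}}

\begin{proof}
An iteration on a piece of $m$ nodes costs $\O(m)$ queries, and the last line costs $\O(n)$.
We first show that an iteration makes a cut with probability at least $1/4$.

Call a subtree \emph{small} if it has fewer than $m/(8d)$ nodes.
Let $w$ be the lowest node whose subtree has more than $3m/4$ nodes, and let $c$ be the lowest node of $A_y\cap A_z$.
With probability at least $9/16$, both $y$ and $z$ lie in the subtree of $w$.
Suppose that they do.
If $c\ne w$, then $c$ is accepted unless its subtree is small.
If $c=w$, then the second candidate is accepted unless $y=w$ or $y$ lies in a small subtree of a child of $w$.

We bound the unconditional probabilities of these exceptions.
If the subtree of $c$ is small, then $z$ lies in the largest small subtree containing $y$.
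This has probability at most $1/(8d)\le1/24$.
The other two exceptions have probabilities at most $1/7$ and $1/8$.
Finally, $9/16-1/24-1/7-1/8>1/4$.

Both sides of a cut have at least $m/(8d)$ nodes.
A cut therefore decreases $\sum_P|P|\ln|P|$, summed over the current pieces, by at least $m\ln(8d)/(8d)$.
It follows that the sizes of all the pieces that are ever cut add up to at most $8dn\log_d n$.

Let $m_j$ be the size of the piece in iteration $j$, let $I_j$ indicate a cut, and put $a_j=m_j/(8M)\le1/8$.
Since $e^{-8a_j}\le1-4a_j$, conditionally on the past we have
\[
\E\,e^{a_j(1-8I_j)}\le e^{a_j}\left(\tfrac34+\tfrac14e^{-8a_j}\right)\le e^{a_j}(1-a_j)\le1.
\]
The partial products of these factors form a nonnegative supermartingale, which ever exceeds $e^x$ with probability at most $e^{-x}$.
Outside this event,
\[
\sum_jm_j\le8\sum_jm_jI_j+8Mx\le64\,dn\log_d n+8Mx.\qedhere
\]
\end{proof}

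\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We first analyze one attempt, without its query limit, for $\max\{4096,\log_d n\}\le h\le\sqrt{n/d}$.
Sums over $P$ range over the pieces passed to Algorithm~\ref{alg:halve}.
Those that contain a given node have sizes at most $n,n/2,n/4,\dots$, and all are larger than $n/h^2$.
Hence
\begin{equation}\label{eq:sums}
\sum_P|P|\le4n\ln h,\qquad\sum_P|P|^2\le2n^2,
\end{equation}
and there are at most $4h^2\ln h$ such pieces.
By~\eqref{eq:sums}, $\sum_PD_P|P|=\O(dhn)$.

Let $r=\lceil\sqrt h\,\rceil\ge64$ and $\alpha=dh\ln h/n$.
Then $D_P\ln r\ge16(\alpha|P|+dh)$, and $16dh\ge16d\log_d n\ge24\ln n$.
Let $Z_P$ be the value of $Z$ for the piece $P$.
Conditionally on the past, Lemma~\ref{lem:halve}(a) gives $\P[Z_P\ge t]\le e^{-(\alpha|P|+1)t}$ for $t\ge r$, and so
\[
\E\,e^{\alpha|P|(Z_P-r)}\le1+\sum_{t>r}e^{-t}\le2.
\]
Conditioning successively on the calls, and using $d\ge3$, we obtain
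\[
\E\exp\Big(\alpha\sum_P|P|(Z_P-r)\Big)\le2^{4h^2\ln h}\le h^{dh^2}.
\]
By Markov's inequality, $\sum_P|P|(Z_P-r)\le3hn$ except with probability $h^{-2dh^2}$.
In that case
\[
\sum_P|P|(Z_P+1)\le3hn+4(r+1)n\ln h=\O(hn),
\]
and all the halving costs $\O(dhn)$ queries.
Next apply Lemma~\ref{lem:finish} with $M=n/h^2$ and $x=2dh^2\ln h$.
Finishing costs $\O(dn\log_d n+dn\ln h)=\O(dhn)$ queries, except with probability $h^{-2dh^2}$.
So for some absolute constant $K_0$, the attempt exceeds $K_0dhn$ queries with probability at most $h^{-dh^2}$.

Now consider Algorithm~\ref{alg:main}.
It is always correct, since every edge that it records is an edge of $T$.
The limits of its attempts form a geometric series with sum $\O(n\sqrt{dn})$.
In the last three lines, halving costs $\sum_{j\ge0}\O(\sqrt{dn/2^j})$ queries per node, and the remaining pieces cost $\O(d)$ per node.
Thus $C=\O(n\sqrt{dn})$ always.

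Given $h\ge\log_d n$, let $h'$ be the first term of the doubling sequence with $h'\ge h$.
Then $h'\le4096h$.
If $h'>\sqrt{n/d}$, we always have $C=\O(dh'n)$.
Otherwise the algorithm stops within $2K_0dh'n$ queries, except with probability $(h')^{-d(h')^2}\le h^{-dh^2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By averaging over the random choices, it suffices to consider a deterministic algorithm.
We may assume that its output is always in $\T_{n,d}$.
We call the vertices of $\Gamma_{n,d,h}$ \emph{positions} and the elements of $V$ \emph{labels}.
Put
\[
\tau=\frac1{400},\qquad\eps=10^{-4},\qquad\theta=\frac{\tau n}{h},\qquad\sigma=\frac{n}{4bh}.
\]
The hypotheses give $h\ge400$, $bh^2\le n/1000$ and $\sigma\ge250h$.
A bush has between $\sigma-2$ and $\sigma+1$ positions, and at least half of them are leaves.
So it has at most $2\sigma$ positions and at least $\sigma/4$ leaves.
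Its depth is at most $1+\log_{d-1}n\le h$.
Since $b\ge d/3$, the algorithm asks at most $h\lfloor\eps bn\rfloor$ queries.

We expose the random labeling gradually.
Exposed labels and positions are \emph{placed}, and the others are \emph{free}.
A bush is \emph{untouched} if all its positions are free.
What we expose next depends only on what has been exposed so far.
The free labels are therefore always uniformly distributed over the free positions.

Alongside, we simulate the algorithm.
If it queries two free labels, we answer $0$ without looking at their positions, and we join them in an undirected graph $G$ on $V$.
From here on, degrees and neighbors of labels refer to $G$.
The degrees add up to at most $2\eps bhn$, and a placed label gains no further edges.

We use two operations, each of which exposes something and either succeeds or fails.
The first one \emph{evicts} a set of labels into a block.

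\begin{claim}[Eviction]\label{cl:evict}
Let $X$ be a set of at most $4bh$ free labels, each of degree at most $2\tau n$, with total degree at most $4\tau bn$.
Suppose that block $i$ has $b'\ge b/2$ untouched bushes.
Expose the positions of $X$.
With probability at least $(200h)^{-|X|}$, they are all leaves of these bushes, and each bush receives total degree at most $10\tau n$.
\end{claim}

\begin{proof}
Sort $X$ by decreasing degree and divide it into consecutive groups of $b'$ labels, the last possibly smaller.
There are at most $8h$ groups.
Consider the event that the labels of each group lie at leaves of distinct bushes among the $b'$.
Every degree in a group is at most the average degree of the preceding group.
So on this event, each bush receives total degree at most $2\tau n+4\tau bn/b'\le10\tau n$.

Expose the labels in order.
As long as the event has not been violated, each of the $b'$ bushes has at least $\sigma/4-8h\ge\sigma/8$ free leaves.
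A group of $k$ labels thus succeeds with conditional probability at least
\[
b'(b'-1)\cdots(b'-k+1)\left(\frac{\sigma}{8n}\right)^k\ge\left(\frac{b'\sigma}{8en}\right)^k\ge(64eh)^{-k}\ge(200h)^{-k}.\qedhere
\]
\end{proof}

The second operation \emph{completes} bushes.
It relies on the lopsided local lemma~\cite{ES}, together with the theorem of Lu and Sz\'ekely~\cite{LuS}, in the following form.
Let $\pi$ be a uniformly random injection from a finite set $W$ to a finite set $U$.
Consider events $A$, each of which prescribes the values of $\pi$ on a subset of $W$.
Write $A\sim A'$ if two distinct prescriptions share an element of $W$ or of $U$.
If numbers $x_A\in[0,1)$ satisfy $\P[A]\le x_A\prod_{A'\sim A}(1-x_{A'})$ for all $A$, then none of the events occurs with probability at least $\prod_A(1-x_A)$.

\begin{claim}[Completion]\label{cl:complete}
Consider $k$ bushes in which only leaves are placed, and in each of which the placed labels have total degree at most $10\tau n$.
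Suppose that at least $n/2$ labels are free, and that either
\begin{enumerate}
\item[(i)] $k=1$ and all free labels have degree at most $2\tau n$, or
\item[(ii)] all free labels have degree at most $\theta$.
\end{enumerate}
Expose all positions of these bushes.
With probability at least $e^{-hk}$, no edge of $G$ joins two comparable positions in these bushes.
\end{claim}

\begin{proof}
Let $W$ be the set of free positions in the bushes.
Let $N\ge n/2$ be the number of free labels, and let $\Delta$ be their maximum degree.
Since $2\sigma\le n/(2h)\le\tau n$, in both cases we have
\begin{equation}\label{eq:cases}
\min\{|W|,h\Delta\}\le\tau n,\qquad\Delta|W|\le\tau n^2/h.
\end{equation}

There are two kinds of bad events.
A \emph{single} event puts a given free neighbor of a placed leaf at a given ancestor of that leaf in its bush.
It has probability $1/N\le2/n$.
A \emph{double} event puts two given adjacent free labels at two given comparable positions of $W$.
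It has probability $1/(N(N-1))\le5/n^2$.
Two leaves are never comparable, so it suffices to avoid these events.

Define the \emph{weight} of a position in $W$, or of a free label, as the total probability of the bad events whose prescription involves it.
A position is involved in at most $10\tau n$ single events and at most $2\sigma\cdot2\eps bhn=\eps n^2$ double events.
Its weight is at most $20\tau+5\eps<1/16$.
There are at most $h|W|$ comparable pairs in $W$.
So a label is involved in at most $\min\{|W|,h\Delta\}$ single events and at most $2\Delta h|W|$ double events.
By~\eqref{eq:cases}, its weight is at most $2\tau+10\tau<1/16$.

Set $x_A=2\P[A]$.
An event involves at most two positions and two labels, so $\sum_{A'\sim A}x_{A'}\le1/2$.
Hence $\prod_{A'\sim A}(1-x_{A'})\ge1/2$, and the local lemma applies.
Each bush has at most $10\tau nh$ single events and at most $\eps n^2h$ double events, so $\sum_A\P[A]\le hk/16$.
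The probability of avoiding them all is at least
\[
\prod_A(1-2\P[A])\ge\exp\Big(-4\sum_A\P[A]\Big)\ge e^{-hk}.\qedhere
\]
\end{proof}

\paragraph{The exposure process.}
Expose the label at $s_1$.
Then run the following \emph{stage} for $i=1,\dots,4h-1$.
The process \emph{fails}, and stops, as soon as an eviction, a completion or a requirement fails.

\begin{enumerate}
\item Simulate the next $\lfloor\eps bn\rfloor$ queries, or all remaining queries if there are fewer.
After each query, while some free label $y$ has degree at least $\tau n$, evict $\{y\}$ into block $i$ and complete the bush that receives it.

\item Let $U$ be the set of free labels.
List those of degree greater than $\theta$ by decreasing degree.
Let $Y$ be the shortest prefix with total degree at least $\tau bn$, or the whole list if there is no such prefix.
Expose the label $x$ at $s_{i+1}$, and require that
\begin{enumerate}
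\item[(a)] $\deg(x)\le bh$;
\item[(b)] the neighbors of $x$ in $U\setminus Y$ have total degree at most $\tau bn$;
\item[(c)] if $i=h$, then $x$ is not a child of the label at $s_h$ in the algorithm's output.
\end{enumerate}

\item Evict into block $i$ the set $X$ of free labels that belong to $Y$ or are neighbors of $x$.

\item If $i\le h$, complete the remaining bushes of block $i$, one at a time.
\end{enumerate}
After the last stage, complete all bushes of blocks $h+1,\dots,4h$ together.

The simulation ends by Step~1 of stage $h$, so requirement (c) is well defined.
Whenever a query is asked in stage $i$, the placed positions are $s_1,\dots,s_i$, all of the earlier blocks, and some entire bushes of block $i$.
Every free position is then a descendant of $s_i$ and is incomparable with every placed position in a bush.
So the true answer to a query involving a placed label is already determined, and this is the answer we give.

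\begin{claim}\label{cl:wrong}
If the process does not fail, then the algorithm errs on $T$.
\end{claim}

\begin{proof}
We show that the ends of every edge of $G$ are incomparable.
Within a bush, this is ensured by its completion.
The label at $s_1$ has no neighbors.
After Step~3 of stage $i$, every neighbor of the label at $s_{i+1}$ is placed, while every descendant of $s_{i+1}$ is still free.
So no edge joins a spine position to one of its descendants.
These cases cover all comparable pairs.

All simulated answers are therefore true, and the simulated run is the actual run on $T$.
By (c), its output misses the edge from $s_h$ to $s_{h+1}$.
\end{proof}

It remains to bound the probability that the process does not fail.
The key is the following invariant.
Let $\Phi_0=0$, and let $\Phi_i=\sum_{y\in U\setminus Y}\deg(y)^2$, evaluated in Step~2 of stage $i$.

\begin{claim}\label{cl:moment}
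As long as the process runs, $\Phi_i\le2\eps\tau bn^2$.
Moreover, Step~1 of each stage makes at most $b/2$ evictions.
\end{claim}

\begin{proof}
We use induction on $i$.
Let $a(y)$ be the degree of $y$ at the start of stage $i$, and let $g(y)$ be its gain during the stage.
Then $\sum_yg(y)\le2\eps bn$.
All labels of the previous set $Y$ have been placed.
Hence the sum of $a(y)^2$ over the labels that are free at the start of the stage is at most $\Phi_{i-1}$.

A label that reaches degree $\tau n$ in Step~1 has $a(y)\ge\tau n/2$ or $g(y)\ge\tau n/2$.
The number of such labels is at most
\[
\frac{2\eps\tau bn^2}{(\tau n/2)^2}+\frac{2\eps bn}{\tau n/2}=\frac{12\eps b}{\tau}\le\frac b2.
\]

Now let $\mu$ be the maximum degree in $U\setminus Y$.
If $\mu\le\theta$, then $\Phi_i\le\theta\cdot2\eps bhn=2\eps\tau bn^2$.
Otherwise $Y$ has total degree at least $\tau bn$, and each of its members has degree at least $\mu$.
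Since $a(y)=\deg(y)-g(y)$, we have
\begin{align*}
a(y)^2&\ge\deg(y)^2-2\mu g(y)&&\text{for }y\in U\setminus Y,\\
a(y)^2&\ge2\mu a(y)-\mu^2\ge\mu\deg(y)-2\mu g(y)&&\text{for }y\in Y.
\end{align*}
Summing over $U$ gives $\Phi_{i-1}\ge\Phi_i+\mu(\tau bn-4\eps bn)\ge\Phi_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We check that the hypotheses of Claims~\ref{cl:evict} and~\ref{cl:complete} hold whenever the process uses them.

\emph{Evictions.}
By the rule in Step~1, a free label never has degree above $\lceil\tau n\rceil\le2\tau n$.
So $Y$ has total degree at most $3\tau bn$, and $|Y|\le3\tau bn/\theta=3bh$.
By (a) and (b), the set $X$ in Step~3 has at most $4bh$ labels and total degree at most $4\tau bn$.
The singletons in Step~1 satisfy the same bounds.
By Claim~\ref{cl:moment}, block $i$ has at least $b/2$ untouched bushes before every eviction.

\emph{Completions.}
Before the final completion, the placed positions lie on the spine, lie in the first $h$ blocks, or were filled in Step~3.
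Their number is at most
\[
4h+bh(\sigma+1)+16bh^2\le n/4+21bh^2\le n/2.
\]
Each bush receives labels from at most one eviction.
So its placed positions are leaves, with total degree at most $10\tau n$.
The completions in Steps~1 and~4 fall under case (i).

For the final completion, note that the sets $Y$ of the $3h$ stages $h,\dots,4h-1$ are disjoint.
Since $3h\cdot\tau bn>2\eps bhn$, one of them has total degree below $\tau bn$, and is therefore the whole list.
After that stage all free labels have degree at most $\theta$, and no more edges are added.
So case (ii) holds.

\emph{Requirements.}
At most $2\eps n$ labels violate (a).
The quantity in (b), summed over all labels $x$, equals $\Phi_i$.
So by Claim~\ref{cl:moment}, at most $2\eps n$ labels violate (b).
At most $d$ labels violate (c).
Together these are at most $n/4$ labels, and $x$ is uniform among at least $n/2$.
Thus Step~2 succeeds with conditional probability at least $1/2$.

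On any run, at most $bh/2+16bh^2\le17bh^2$ labels are evicted, at most $4bh$ bushes are completed, and Step~2 is executed fewer than $4h$ times.
Multiplying the conditional bounds, the process avoids failure with probability at least
\[
(200h)^{-17bh^2}\,e^{-4bh^2}\,2^{-4h}\ge h^{-36dh^2},
\]
where we used $h\ge400$.
Claim~\ref{cl:wrong} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:baseline}}

\begin{proof}
A directed path has at least six labelings, so at least one query is always needed.
We may therefore assume that $n$ is large.
Let $a=\min\{d-1,\lfloor n/4\rfloor\}$, so that $a\ge\max\{2,d/5\}$.
Let $k\ge1$ be the largest integer with $a^k\le n/4$, so that $k\ge\frac14\log_d n$.

Take a complete $a$-ary tree of depth $k$.
Give each of its bottom nodes $j=\lfloor n/(4a^k)\rfloor<a$ children, which we call \emph{hidden leaves}.
There are $N=ja^k\in[n/8,n/4]$ of them.
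Put the unused nodes on a path above the root.
Reveal everything except the assignment of hidden leaves to parents, which is chosen uniformly.
The number of possible trees is
\[
N!/(j!)^{a^k}\ge(a^k/e)^N.
\]

By averaging, some deterministic algorithm with $q$ queries is correct on half of these trees, where $q$ is the budget of the randomized one.
We may assume that it repeats no query and asks no query whose answer is known in advance.
Each query then goes from a node at depth $1,\dots,k$ of the $a$-ary tree to a hidden leaf.
Exactly $kN$ such pairs have answer $1$.

If $a\le15$, then $d\le75$, and $2^q\ge\frac12(a^k/e)^N$ gives $q=\Omega(n\log n)$, which suffices.
If $a\ge16$, put $q'=\max\{q,kN\}$.
Counting answer sequences with at most $kN$ ones gives
\[
\frac12\left(\frac{a^k}{e}\right)^N\le\sum_{i\le kN}\binom{q'}{i}\le\left(\frac{eq'}{kN}\right)^{kN}.
\]
Hence $q'\ge akN/(2e^2)>kN$, and so $q=q'=\Omega(dn\log_d n)$.
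\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\begin{proof}
Let $u=L/d$ and $\gamma=\sqrt{u/\ln(2+u)}$, with $\gamma=\infty$ when $\delta=0$.
The claimed order is
\[
dn\left(\log_d n+\min\{\gamma,\sqrt{n/d}\}\right).
\]

For the upper bound, Theorem~\ref{thm:upper} gives $R(n,d,\delta)\le Kn\sqrt{dn}$ for every $\delta$.
For $\delta>0$, also take $h=\max\{\log_d n,2\gamma+2\}$.
Then $h^4\ge16\gamma^4+16\ge2+u$, and therefore
\[
h^2\ln h\ge4\gamma^2\cdot\tfrac14\ln(2+u)=u.
\]
So $h^{-dh^2}\le\delta$, and we may stop Algorithm~\ref{alg:main} after $Kdhn$ queries.

For the lower bound, Theorem~\ref{thm:baseline} gives the first term.
Let $h=\lfloor\min\{\gamma/7,\sqrt{n/(1000d)}\}\rfloor$.
If $h<400\log_d n$, the first term dominates up to a constant, and we are done.
Otherwise Theorem~\ref{thm:lower} applies.
If $\delta>0$, then $h\le\gamma\le2+u$, so $36dh^2\ln h\le\frac{36}{49}L<L$.
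Thus $h^{-36dh^2}>\delta$, which also holds when $\delta=0$.
We conclude that $R(n,d,\delta)>10^{-5}dhn$, which gives the second term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}

\begin{proof}
Give unit weights to the trees in the proof of Theorem~\ref{thm:baseline}.
All depths are known in that family, so an additive query reveals no more than a path query.
The lower bound follows.

For the upper bound we follow~\cite{BG}.
Find the root by Lemma~\ref{lem:basic}, query its distance to every node, and insert the nodes by increasing distance.
When $x$ is inserted, its parent is in the tree built so far.
For any edge $(u,v)$ of that tree, one query from $v$ to $x$ tells on which side of the edge the parent lies.

Maintain a connected set $S$ of candidates for the parent.
Choose $c\in S$ so that every component of $S-c$ has at most $|S|/2$ nodes, and test the components by decreasing size.
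If none contains the parent, then the parent is $c$.
If the $j$-th one does, then $j\le d$ queries have divided $|S|$ by at least $\max\{2,j\}$.
Since $j/\ln\max\{2,j\}\le2d/\ln d$, the parent is found within $2d\log_d n+d$ queries.
The edge weights are differences of distances from the root.
This algorithm is deterministic, so its bound holds for every $\delta$.
\end{proof}

\end{document}
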